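# Paired cluster trees decide isometry in polynomial time for all finite metric spaces of bounded doubling dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances to nearest neighbors serve as fingerprints for recognizing unlabeled point sets that coincide up to isometry. This paper solves the recognition problem itself for all finite metric spaces of bounded doubling dimension $\delta$, hence for all sets with a bounded minimized expansion constant. All isometries between two $n$-point spaces are found in deterministic time $n^{\mathrm{poly}(\delta)}$. To our knowledge, only the quasipolynomial bound for general graph isomorphism was available before, even for fixed $\delta$. For fixed $\delta$, we also compute in polynomial time a canonical form, a canonical compressed cover tree and a Lipschitz continuous metric on isometry classes. The key step is a Jordan-type theorem: all non-abelian composition factors of the isometry group are bounded in terms of $\delta$ alone.

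## 1. The isometry problem and overview of new results

Elkin and Kurlin [13] estimated the time for finding all $k$-nearest neighbors in an arbitrary metric space by using, among other parameters, the minimized expansion constant $c_m$. Their application was the detection of duplicates among crystals [27]. Lists of distances to neighbors do not depend on labels, so different lists show that two sets are not isometric.

Equal lists are inconclusive. Cover trees cannot be compared directly either, because one set has many of them [13, Fig. 2]. We ask whether the constant $c_m$ that controls the search also controls the recognition problem for which the search was needed.

**Definition 1.1** (isometries). A finite metric space is given by its matrix of rational distances $d(x,y)$. Let $\mathrm{Iso}(Q,R)$ be the set of all distance-preserving bijections $Q\to R$, and set $\mathrm{Isom}(R)=\mathrm{Iso}(R,R)$. A non-empty set $\mathrm{Iso}(Q,R)$ is a coset $f\cdot\mathrm{Isom}(Q)$, which is stored as one map $f$ and generators of the group. ■

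**Definition 1.2** (packing constant and dimension). The *packing constant* $\lambda(R)$ is the least integer $\lambda\ge2$ such that every closed ball $\bar B(p,r)$ of $R$ contains at most $\lambda$ points with pairwise distances greater than $r/2$. The *dimension* of $R$ is $\delta=\log_2\lambda$. ■

Lemma 3.1 shows that $\delta$ is the doubling dimension up to a factor of 2, and that $\lambda(R)\le c_m(R)^4$. By a volume argument, any finite subset of a $D$-dimensional normed space has $\lambda\le5^D$.

**Problem 1.3** (isometry classification). For spaces with $n\ge 2$ points and packing constants at most a fixed $\lambda$, solve the following tasks in polynomial time.

- **(a)** Given $Q,R$, compute $\mathrm{Iso}(Q,R)$.
- **(b)** Given $R$, order its points so that the resulting distance matrix depends only on the isometry class of $R$.
- **(c)** Compute a metric on isometry classes that is Lipschitz continuous under relative perturbations of distances. ■

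Main Theorem 6.7 solves (a), Theorem 5.3 solves (b), and Theorem 7.2 solves (c). All algorithms are deterministic and do not need to know $\lambda$. Time bounds omit a factor polynomial in the bit length of the distances.

Section 2 reviews past work. Section 3 finds a small eigenspace, which section 4 uses to restrict isometry groups. Sections 5, 6 and 7 describe the algorithms. Appendix A shows that distances to neighbors cannot replace the group theory.

## 2. Review of past work and challenges in the isometry classification

**Invariants based on distances.** Average minimum distances [27] and simplexwise distance distributions [20] are computable in polynomial time for a fixed order. The latter were conjectured to be complete in any metric space, see [14, section 5]. Counterexample A.1 adapts the graphs of Cai, Fürer and Immerman [12] to show that no fixed order suffices, even for a bounded expansion constant.

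**Geometric algorithms.** Congruence in $\mathbb R^D$ is decidable in polynomial time for fixed $D$ [2] and is fixed-parameter tractable in $D$ [15, 3]. In that setting, an isometry is determined by the images of $D+1$ points. This rigidity fails for bounded $\delta$: the leaves of a complete binary tree, with distances halving at each level, have $2^{n-1}$ isometries. Allair and Vigneron [1] showed that matching a space with a *subspace* of another one is NP-hard for bounded $\delta$.

**Graph isomorphism.** A metric space is an edge-colored complete graph. Hence Babai's algorithms [4, 5] solve tasks (a) and (b) in time
$$n^{(\log n)^{O(1)}}.\tag{$*$}$$
For graphs of maximum degree $b$, Luks [22] obtained polynomial time for fixed $b$. Grohe, Neuen and Schweitzer [17] improved the time to $n^{\mathrm{polylog}(b)}$.

Both results use the fact that fixing a vertex of a connected graph leaves a group whose composition factors all embed in $\mathrm{Sym}(b)$. This fact has no analog here. For a prime $p$, take $p$ regular $p$-gons of diameter at most 1, and put all points of the $i$-th polygon at distance $|i-j|$ from all points of the $j$-th one. Then $\lambda=O(1)$, but a subgroup of order $p=\sqrt n$ survives after fixing any $p-1$ points.

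**Borrowed ideas.** The principle that homogeneous spaces of slow growth have small linear representations goes back to Turing [26], see also [11]. The closest predecessor of Lemma 3.3 is the bound of Lee and Makarychev [21] for eigenvalue multiplicities of Cayley graphs. Section 5 uses eigenspaces in the spirit of Babai, Grigoryev and Mount [7]. Section 6 follows the layer-by-layer method of Luks [22], which Grohe and Neuen [16] combined with a hierarchy of partitions for tournaments. Their groups are automatically solvable, whereas ours are controlled by section 4.

**The main novelty** is Theorem 6.7, which replaces $\log n$ in $(*)$ by the dimension:
$$n^{O(\delta^{\,C})}\quad\text{for an absolute constant } C.\tag{$**$}$$
This bound is polynomial for fixed $\delta$. Since $\delta\le\log_2 n$, it is quasipolynomial for every input.

## 3. Quotients, a small eigenspace and other tools for doubling spaces

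**Lemma 3.1** (properties of the packing constant). Let $\lambda=\lambda(R)$.

- **(a)** Any subset $Y\subseteq R$ has $\lambda(Y)\le\lambda$.
- **(b)** Any ball of radius $r$ in $R$ is covered by $\lambda^j$ balls of radius $r/2^j$.
- **(c)** Let a group $N$ act on $R$ by isometries. Then the set of orbits $R/N$ with $d(Nx,Ny)=\min_{g\in N}d(x,gy)$ is a metric space with $\lambda(R/N)\le\lambda$.
- **(d)** We have $\lambda\le c_m(R)^4$. Also $\lambda_0\le\lambda\le\lambda_0^2$, where $\lambda_0\ge 2$ is the doubling constant, the least number of balls of half the radius that suffices to cover any ball.

*Proof.* Part (a) is immediate. For (b), take a maximal subset of the ball with pairwise distances greater than $r/2$. The balls of radius $r/2$ around its points cover the given ball, and we iterate.

In (c), the triangle inequality follows from $d(x,ghz)\le d(x,gy)+d(y,hz)$. Orbits within distance $r$ of $Np$ have representatives in $\bar B(p,r)$. These representatives are at least as far from each other as their orbits, which gives the bound.

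The first bound in (d) follows from [13, Lemmas 3.5 and 3.8]. They say that a ball of radius $t>s$ contains at most $c_m(R)^{\lceil\log_2(4t/s+1)\rceil}$ points of $R$ with pairwise distances greater than $s$, and we take $t=2s$. Part (b) gives $\lambda_0\le\lambda$. Finally, a ball of radius $r$ is covered by $\lambda_0^2$ balls of radius $r/4$, and none of them contains two points at a distance greater than $r/2$. □

**Definition 3.2** (regular space and its eigenspace). A space $Y$ with $m\ge2$ points is *regular* if all its points have the same sorted list of distances to the other points. Equivalently, $V(r)=|\bar B(y,r)|$ does not depend on $y$.

Let $\Delta$ be the diameter of a regular space $Y$. Define the symmetric matrix $M$ by $M_{xy}=1$ if $d(x,y)\le\Delta/3$ and $M_{xy}=0$ otherwise. The constant vector $\mathbf 1$ is an eigenvector of $M$. Let $\theta$ be the largest eigenvalue of $M$ on $\mathbf 1^\perp$, and let $E(Y)\subseteq\mathbf 1^\perp$ be the corresponding eigenspace. ■

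**Lemma 3.3** (small eigenspace). Any regular space with $\lambda(Y)\le\lambda$ has $1\le\dim E(Y)\le\lambda^4$.

*Proof.* Let $A,B$ be the closed balls of radius $\Delta/6$ around two points at distance $\Delta$. Distances within each ball are at most $\Delta/3$, and distances between the balls are at least $2\Delta/3$. The vector $f=\mathbf 1_A-\mathbf 1_B$ is orthogonal to $\mathbf 1$, so
$$\theta\ge \frac{f^TMf}{f^Tf}=V(\Delta/6).$$
Lemma 3.1(b) gives $m=V(\Delta)\le\lambda^3V(\Delta/8)\le\lambda^3\theta$ and $V(\Delta/3)\le\lambda V(\Delta/6)\le\lambda\theta$. Therefore
$$\theta^2\dim E(Y)\le\operatorname{tr}M^2=m\,V(\Delta/3)\le\lambda^4\theta^2. \qquad\square$$

If a group acts on $Y$ transitively by isometries, then $Y$ is regular and the group acts linearly on $E(Y)$. Every transitive subgroup acts non-trivially on $E(Y)$, because it fixes only constant vectors.

## 4. Composition factors and subgroup chains of isometry groups

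For a finite group $\Gamma$, let $\mathrm{gd}(\Gamma)$ be the least number such that, for every generating set $S$, each element of $\Gamma$ is a product of at most $\mathrm{gd}(\Gamma)$ elements of $S\cup S^{-1}$. We use the following published results, which partly rely on the classification of finite simple groups. All implied constants are absolute.

**Fact 4.1** (simple groups). Let $T$ be a non-abelian finite simple group.

- **(a)** [24] If $T$ has a non-trivial complex representation of dimension $k$, then $T$ has a proper subgroup of index $O(k^2)$.
- **(b)** [23] If $T$ is a primitive permutation group of degree $w$, then $T\cong\mathrm{Alt}(j)$ for some $j\le w$, or $|T|\le w^{O(\log w)}$.
- **(c)** [18] $\mathrm{gd}(\mathrm{Alt}(j))\le\exp(O(\log^4j\,\log\log j))$.
- **(d)** [9] $\mathrm{gd}(T^s)=O(s^3\,\mathrm{gd}(T)^2)$ for any $s\ge1$. ■

**Theorem 4.2** (a Jordan-type theorem for doubling spaces). Let $\lambda(R)\le\lambda=2^\delta$. Let a non-abelian simple group $T$ be a quotient of a subgroup of $\mathrm{Isom}(R)$. Then $T$ has a faithful real representation of dimension at most $\lambda^4$. Moreover, $T$ embeds in $\mathrm{Sym}(w)$ for some $w=O(\lambda^8)$, and $\mathrm{gd}(T)\le2^{O(\delta^5)}$.

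*Proof.* Choose a subgroup $H\le\mathrm{Isom}(R)$ of the least order that has a quotient $H/N\cong T$. Some point $y$ is moved by $H$, so its stabilizer $H_y$ is a proper subgroup. If $NH_y=H$, then $T\cong H_y/(H_y\cap N)$, contrary to the choice of $H$. Hence $N$ is not transitive on the orbit $Y=Hy$.

The space $Z=Y/N$ therefore has at least two points, and $\lambda(Z)\le\lambda$ by Lemma 3.1(a,c). The group $T=H/N$ acts on $Z$ transitively by isometries. Its action on $E(Z)$ is non-trivial, hence faithful, and $\dim E(Z)\le\lambda^4$ by Lemma 3.3.

By Fact 4.1(a), the group $T$ has a maximal subgroup of index $w=O(\lambda^8)$. The action on its cosets is faithful and primitive. Since $\log w=O(\delta)$ and $\mathrm{gd}(T)\le|T|$, Fact 4.1(b,c) gives the last bound. □

The polynomial dependence of $w$ on $\lambda$ is necessary, because $\lambda$ equidistant points have the isometry group $\mathrm{Sym}(\lambda)$. Regular polygons show that *abelian* composition factors cannot be bounded. The next concept accommodates both kinds of factors.

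**Definition 4.3** ($b$-chain). Let a finite group $\Gamma$ act on a set containing a point $\omega$. A *$b$-chain* for $\omega$ is a sequence of subgroups $\Gamma=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_r$ such that $\Gamma_r$ fixes $\omega$, and every $\Gamma_{i+1}$ is normal in $\Gamma_i$ or has index at most $b$ in $\Gamma_i$. The *cost* of the chain is the index $[\Gamma:\Gamma_r]$. ■

For permutation groups given by generators, the following take polynomial time [25, 19]: testing membership, reducing a generating set to polynomial size, and finding orbits, point stabilizers and kernels of actions, or a minimal normal subgroup. If a coset is given as a union of cosets $f_jG_j$, then its group is generated by all $G_j$ and all $f_1^{-1}f_j$.

**Theorem 4.4** (chains of small cost). For every $\lambda=2^\delta\ge2$, there is a number $b=2^{O(\delta^6)}$ with $b\ge2\lambda$ and the following property. Let a permutation group $\Gamma$ act by isometries on a space $R$ with $\lambda(R)\le\lambda$. Then any $y\in R$ has a $b$-chain of cost at most $|R|^{1+\delta}$, which is computable in polynomial time.

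*Proof.* Suppose that the orbit $Y=\Gamma y$ has at least two points. We will find an integer $m\ge2$ and a subgroup $H$, normal in $\Gamma$ or of index at most $b$, such that
$$|Hy|\le|Y|/m\quad\text{and}\quad[\Gamma:H]\le m^{1+\delta}.\tag{1}$$
We then repeat with $H$ in place of $\Gamma$ until $y$ is fixed. The product of all the numbers $m$ is at most $|R|$, which gives the required cost.

Set $Z=Y$, and let $P$ be the permutation group induced by $\Gamma$ on $Z$. Find a minimal normal subgroup $N$ of $P$. If $N$ is not transitive, replace $Z$ by $Z/N$, on which $\Gamma$ still acts transitively by isometries, and repeat. The size of $Z$ decreases but remains at least 2.

We finish with a $\Gamma$-equivariant surjection $\pi:Y\to Z$, where $\lambda(Z)\le\lambda$, and a *transitive* minimal normal subgroup $N$ of $P\le\mathrm{Isom}(Z)$. Set $z=\pi(y)$. A minimal normal subgroup is abelian or is a power of a non-abelian simple group.

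**Case 1: $N$ is abelian.** Then $N$ acts regularly. Set $m=|Z|=|N|$. Let $t$ be the least positive distance in $Z$, and set
$$S=\{g\in N : d(z,gz)=t\}.$$
This set is non-empty by transitivity. The points $gz$ for $g\in S$ lie in $\bar B(z,t)$ and have pairwise distances at least $t$, so $|S|\le\lambda$.

Conjugations by $N$ and by the stabilizer $P_z$ preserve $S$. Since $P=NP_z$, the set $S$ generates a normal subgroup of $P$, which equals $N$ by minimality. Choose at most $\log_2m$ elements of $S$ that generate $N$. Any $h\in P_z$ is determined by how it conjugates them, because $h(gz)=(hgh^{-1})z$ for all $g\in N$. Hence
$$|P|=m\,|P_z|\le m\,\lambda^{\log_2m}=m^{1+\delta}.$$
The kernel $H$ of $\Gamma\to P$ is normal and preserves each of the $m$ equally sized fibers of $\pi$. So (1) holds.

**Case 2: $N\cong T^s$ for a non-abelian simple group $T$.** The kernel of the action of $P$ on $E(Z)$ is normal and does not contain the transitive group $N$. By minimality, $N$ acts faithfully on $E(Z)$. For a prime $p$ dividing $|T|$, a subgroup $(\mathbb Z/p)^s\le N$ is simultaneously diagonalizable over $\mathbb C$, so $s\le\dim E(Z)\le\lambda^4$. Theorem 4.2 and Fact 4.1(d) now give $\mathrm{gd}(N)\le W$ for some $W=2^{O(\delta^5)}$ depending only on $\delta$.

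Let $t$ be the least number such that joining all points of $Z$ at distances at most $t$ gives a connected graph. The symmetric set
$$S=\{g\in N: d(z,gz)\le t\}$$
generates $N$. Indeed, for $g\in N$, take a sequence $z=z_0,\dots,z_k=gz$ with $k\ge1$ and $d(z_i,z_{i+1})\le t$. Choose $g_i\in N$ with $g_iz=z_i$, $g_0=1$ and $g_k=g$. Then $g$ is the product of the elements $g_i^{-1}g_{i+1}\in S$.

Thus every element of $N$ is a product of at most $W$ elements of $S$ and moves $z$ by at most $Wt$. By transitivity, the diameter of $Z$ is at most $Wt$.

Joining only the points at distances less than $t$ gives $m\ge2$ connected components, which are at least $t$ apart. By Lemma 3.1(b), the space $Z$ is covered by
$$b=\lambda^{\lceil\log_2W\rceil+2}=2^{O(\delta^6)}$$
balls of radius at most $t/4$. Each ball meets only one component, so $m\le b$. The group $\Gamma$ permutes the components transitively. The stabilizer $H$ of the component containing $z$ has index $m$ and satisfies (1).

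Both cases need only the polynomial time operations listed above and comparisons of distances. The eigenspace and the number $W$ occur only in the analysis. □

## 5. A canonical form and a canonical compressed cover tree

A group $\Gamma\le\mathrm{Sym}(m)$ acts on $m\times m$ matrices by permuting rows and columns simultaneously. The next fact is the string canonization of Babai and Luks [8, section 3] applied to pairs of indices. Its time bound relies on [6].

**Fact 5.1** (canonical placement). Let all non-abelian composition factors of $\Gamma\le\mathrm{Sym}(m)$ embed in $\mathrm{Sym}(w)$, where $w\ge 2$. For any $m\times m$ matrix $D$, one can compute in time $m^{w^{O(1)}}$ a matrix $\mathrm{Can}_\Gamma(D)$ in the $\Gamma$-orbit of $D$ that depends only on $\Gamma$ and this orbit. One also obtains the coset of all elements of $\Gamma$ that take $D$ to $\mathrm{Can}_\Gamma(D)$. ■

**Lemma 5.2** (invariant splitting). Let $Y$ have $m\ge2$ points and $\lambda(Y)\le\lambda$. In time $m^{O(\lambda^4)}$, one can split $Y$ into at least two *parts* and find a non-empty set $\mathcal O(Y)$ of at most $m^{\lambda^4}$ linear orders on the parts. Any isometry $Y\to Y'$ maps parts to parts and $\mathcal O(Y)$ onto $\mathcal O(Y')$.

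*Proof.* If $Y$ is not regular, group its points by their sorted lists of distances. Let $\mathcal O(Y)$ consist of the lexicographic order of these lists.

If $Y$ is regular, let $\Pi$ be the matrix of the orthogonal projection onto $E(Y)$, and let $\varphi(y)$ be its column indexed by $y$. The vectors $\varphi(y)$ span $E(Y)\neq0$ and sum to zero, so they are not all equal. Define the parts as the fibers of $\varphi$.

Set $e=\dim E(Y)\le\lambda^4$. For a tuple $(y_1,\dots,y_e)\in Y^e$, assign to any point $y$ the vector of the numbers $\Pi_{yy_i}=\langle\varphi(y),\varphi(y_i)\rangle$. If these vectors distinguish all parts, include their lexicographic order in $\mathcal O(Y)$. This happens whenever the vectors $\varphi(y_i)$ form a basis of $E(Y)$, so $\mathcal O(Y)\ne\emptyset$. The construction uses only distances and hence commutes with isometries.

It remains to make the comparisons exact. Let $\mu$ be the minimal polynomial of the 0/1 matrix $M$, let $q(x)=\mu(x)/(x-\theta)$, and let $J$ be the all-ones matrix. Then
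$$\Pi=q(M)(I-J/m)/q(\theta).$$
Comparing entries of $\Pi$ thus means finding the signs at $\theta$ of integer polynomials of polynomial bit size. These signs, as well as $\theta$ and its multiplicity $e$, are computable in polynomial time [10]. □

**Theorem 5.3** (canonical form). Let $R$ have $n$ points and $\lambda(R)\le\lambda$. In time $n^{\lambda^{O(1)}}$, one can order the points of $R$ so that the resulting distance matrix $K(R)$ depends only on the isometry class of $R$. Thus $K(Q)=K(R)$ if and only if $Q,R$ are isometric.

*Proof.* Split $R$ recursively by Lemma 5.2, which gives at most $2n-1$ subsets. For each such subset $Y$, we compute $K(Y)$ and the coset $\Lambda(Y)$ of *all* orderings of $Y$ whose distance matrix is $K(Y)$. A single point needs no computation.

Take an order $o=(Y_1,\dots,Y_s)\in\mathcal O(Y)$. Concatenate arbitrary orderings from $\Lambda(Y_1),\dots,\Lambda(Y_s)$, and let $D_o$ be the resulting distance matrix of $Y$. Let $\Gamma_o$ be the direct product of the automorphism groups of the matrices $K(Y_j)$, acting on consecutive intervals of indices. All possible concatenations give exactly the $\Gamma_o$-orbit of $D_o$. Define the lexicographic minimum
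$$K(Y)=\min_{o\in\mathcal O(Y)}\mathrm{Can}_{\Gamma_o}(D_o).$$

Any isometry $F:Y\to Y'$ maps $\mathcal O(Y)$ onto $\mathcal O(Y')$. By induction, $K(FY_j)=K(Y_j)$ and $F\Lambda(Y_j)=\Lambda(FY_j)$. Corresponding orders therefore give the same group and the same orbit of matrices. So $K(Y')=K(Y)$.

For each minimizing order $o$, Fact 5.1 returns all concatenations with the matrix $K(Y)$. By the previous paragraph, the union of these cosets is invariant under $\mathrm{Isom}(Y)$. Any two orderings with equal matrices differ by an isometry, so this union is $\Lambda(Y)$.

Finally, $\Gamma_o\cong\prod_j\mathrm{Isom}(Y_j)$. By Theorem 4.2, Fact 5.1 applies with $w=O(\lambda^8)$. It is called at most $2n\cdot n^{\lambda^4}$ times. □

**Corollary 5.4** (canonical compressed cover tree). Within the same time, one can build a compressed cover tree $\mathcal T(R)$ in the sense of [13, Definition 3.1] such that any isometric spaces $Q,R$ have an isometry mapping $\mathcal T(Q)$ to $\mathcal T(R)$.

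*Proof.* Let the root be the first point in the canonical order. Start from the cover set $C_i$ consisting of the root, for the least $i$ with $2^i\ge\mathrm{diam}(R)$. Obtain each lower set $C_i$ from $C_{i+1}$ by scanning the points in order and adding those at distances greater than $2^i$ from all current members.

A newly added point gets the level $i$. Its parent is the first point of $C_{i+1}$ within distance $2^{i+1}$, which exists by the maximality of $C_{i+1}$. The root gets a level one higher than all others. The root, covering and separation conditions hold by construction, and the tree depends only on $K(R)$. □

## 6. A new algorithm for all isometries based on paired cluster trees

The exponent in Theorem 5.3 is polynomial in $\lambda=2^\delta$. For Problem 1.3(a), this section reduces the exponent to a polynomial in $\delta$.

Let $\Gamma\le\mathrm{Sym}(\Omega)$, and let $\alpha,\beta$ be colorings of $\Omega$. The *string isomorphism* problem asks for the set of all $\gamma\in\Gamma$ with $\beta\circ\gamma=\alpha$. This set is empty or is a coset.

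Consider a sequence of successively finer $\Gamma$-invariant partitions from $\{\Omega\}$ down to single points. It is *almost $b$-ary* if every block satisfies one of two conditions:

- it splits into at most $b$ blocks of the next partition, or
- its setwise stabilizer induces a semiregular group on these smaller blocks, meaning that only the identity fixes any of them.

**Fact 6.1** (Grohe, Neuen, Schweitzer [17, section 7]). Given a permutation group $\Gamma\le\mathrm{Sym}(\Omega)$ with an almost $b$-ary sequence of invariant partitions, string isomorphism is solvable in time $|\Omega|^{O((\log b)^{c})}$ for an absolute constant $c$. ■

**Lemma 6.2** (string isomorphism from chains). Let every point of $\Omega$ be given with a $b$-chain in $\Gamma\le\mathrm{Sym}(\Omega)$ of cost at most $s$. Then string isomorphism for $\Gamma$ is solvable in time $(s|\Omega|)^{O((\log b)^c)}$.

*Proof.* In each orbit, choose one point $\omega$ with its chain $\Gamma_0\ge\dots\ge\Gamma_r$. Let $\Omega^*$ be the disjoint union of the coset spaces $\Gamma/\Gamma_r$ over all orbits. It has at most $s|\Omega|$ elements and can be listed by membership tests.

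The maps $g\Gamma_r\mapsto g\omega$ form an equivariant surjection $\Omega^*\to\Omega$. Hence $\Gamma$ acts faithfully on $\Omega^*$, and pulling both colorings back to $\Omega^*$ does not change the set of solutions.

Partition $\Omega^*$ first into orbits, on which $\Gamma$ induces the trivial group. Then partition each orbit by the left cosets of $\Gamma_1,\Gamma_2,\dots$ in turn. The stabilizer of a block $g\Gamma_i$ acts on the next blocks inside it as $\Gamma_i$ acts on $\Gamma_i/\Gamma_{i+1}$. This action has at most $b$ points, or it induces a regular group because $\Gamma_{i+1}$ is normal. The sequence is almost $b$-ary, and Fact 6.1 applies. □

We traverse the single-linkage hierarchy. Unlike a cover tree, it is preserved by all isometries.

**Definition 6.3** (cluster tree and layers). For a space $C$ with $|C|\ge2$, let $t(C)$ be the least $t$ such that joining points at distances at most $t$ makes $C$ connected. The *children* of $C$ are the connected components obtained by joining points at distances less than $t(C)$. Splitting $R$ recursively gives its *cluster tree*, whose at most $2n-1$ nodes are called *clusters*.

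For $u\in C$, let $\mathcal A(u)$ be the set of children that have a point within distance $t(C)$ of $u$, and let $N(u)$ be their union. The *layers* around a child $A$ are
$$U_0=A,\qquad U_{i+1}=\bigcup_{u\in U_i}N(u).$$
They are unions of children and strictly grow until they reach $C$. ■

Different children are at least $t(C)$ apart. Choosing a point of $\bar B(u,t(C))$ in each member of $\mathcal A(u)$, we get
$$|\mathcal A(u)|\le\lambda.\tag{2}$$

Let $C,C'$ be clusters with $t(C)=t(C')$ and chosen children $A,A'$. Primes will mark all objects related to $C'$. Let $I_i$ be the set of all isometries $U_i\to U_i'$ that map $A$ onto $A'$.

Any such isometry maps children to children, because they are the components of $U_i$ and $U_i'$ at distances less than $t(C)$. By induction on $j$, it maps $U_j$ onto $U_j'$ for all $j\le i$. The function Extend below computes $I_{i+1}$ from $I_i$, see Lemma 6.5.

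**Algorithm 6.4** (all isometries by paired cluster trees).

```
Input: spaces Q, R of n points.   Output: Iso(Q,R).
1  for all pairs (C,C') of clusters of Q or R with |C| = |C'|,
       in the order of increasing size:
2    if |C| = 1, store the only bijection as Iso(C,C')
3    else if t(C) ≠ t(C'), store Iso(C,C') = ∅
4    else
5      fix a child A of C
6      for every child A' of C':
7        I ← Iso(A,A'), which is empty if |A| ≠ |A'|;  i ← 0
8        while I ≠ ∅ and U_i ≠ C:  I ← Extend(I);  i ← i+1
9      store the union of all final sets I as Iso(C,C')
10 return Iso(Q,R)
```

**Lemma 6.5** (the function Extend). Let $\lambda(Q),\lambda(R)\le\lambda=2^\delta$. Suppose that $I_i\ne\emptyset$ is known, as well as all isometries between any two children of $C$ or $C'$. Then $I_{i+1}$ is computable in time $n^{O(\delta^{6c+1})}$.

*Proof.* **Step 1: matching types.** The *type* of $u\in U_i$ is the multiset of isometry classes of the children in $\mathcal A(u)$. Let $J\subseteq I_i$ consist of the maps that preserve types.

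The set $I_i$ is a coset of a group of isometries of $U_i$. So $J$ is found by one string isomorphism computation, using Theorem 4.4 and Lemma 6.2. Every element of $I_{i+1}$ restricts to an element of $J$. We may therefore assume that $J=fG$ is a non-empty coset.

**Step 2: a coset of candidates.** Consider the set of *flags*
$$\Omega=\{(u,x):u\in U_i,\ x\in N(u)\}.$$
A *candidate* is a bijection $\Omega\to\Omega'$ of the form $(u,x)\mapsto(g(u),h_u(x))$. Here $g\in J$, and each $h_u:N(u)\to N'(g(u))$ is a bijection mapping every child in $\mathcal A(u)$ isometrically onto a child. The maps $h_u$ need not agree with each other.

Since types match, $f$ lifts to a candidate $\tilde f$, which we assemble from the known isometries. All candidates form the coset $\tilde f\,\Gamma$, where $\Gamma\le\mathrm{Sym}(\Omega)$ is the group of analogous bijections $\Omega\to\Omega$ with $g\in G$.

The group $\Gamma$ is generated by one lift of each generator of $G$, together with the following maps, each acting only on the flags with one fixed first coordinate $u$:

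- generators of $\mathrm{Isom}(B)$ for each $B\in\mathcal A(u)$;
- one exchange, by an isometry and its inverse, of each two isometric members of $\mathcal A(u)$.

**Step 3: consistency.** Color any pair of flags $((u,x),(v,y))$ by the two numbers $(d(x,y),\,d(u,x))$. Any $F\in I_{i+1}$ gives the color-preserving candidate $(u,x)\mapsto(Fu,Fx)$.

Conversely, let a candidate preserve colors, so that $d(h_u(x),h_v(y))=d(x,y)$ for all pairs of flags. Taking $x=y$ shows that $F(x)=h_u(x)$ does not depend on $u$. Thus $F$ is an isometry from $U_{i+1}$ onto $U'_{i+1}$. The second color at the flag $(u,u)$ gives $F(u)=g(u)$. So $F$ extends $g$ and belongs to $I_{i+1}$.

Hence $I_{i+1}$ is obtained by one string isomorphism computation for $\Gamma$ acting on $\Omega\times\Omega$.

**Step 4: chains.** Take any subgroup of $\Gamma$ and any flag $(u,x)$. We build a $b$-chain for this flag in three stages, with $b$ from Theorem 4.4.

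1. The subgroup acts by isometries on $U_i$. Theorem 4.4 gives a chain whose last group fixes $u$.
2. This last group permutes the sets $\{u\}\times B$ for $B\in\mathcal A(u)$. Pass to the stabilizer of the set containing $(u,x)$. Its index is at most $\lambda\le b$ by (2).
3. This stabilizer acts by isometries on the child $B$ containing $x$. Theorem 4.4 gives a chain whose last group fixes $(u,x)$.

The total cost is at most $\lambda n^{2+2\delta}\le n^{3+2\delta}$. Applying this construction twice gives a $b$-chain of cost at most $n^{6+4\delta}$ for any pair of flags. Since $|\Omega\times\Omega|\le n^4$ and $\log b=O(\delta^6)$, Lemma 6.2 gives the required time. □

**Theorem 6.6** (correctness of Algorithm 6.4). Algorithm 6.4 returns $\mathrm{Iso}(Q,R)$.

*Proof.* Use induction on $|C|$. Lines 2 and 3 are correct, because isometries preserve $t(C)$. Children are smaller than their parents, so all isometries required by Lemma 6.5 are already stored.

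If line 8 reaches $I_i=\emptyset$, then no isometry $C\to C'$ maps $A$ onto $A'$. If it reaches $U_i=C$ with $I_i\ne\emptyset$, then $|U_i'|=|C|=|C'|$, so $U_i'=C'$. In both cases, the final set consists of all isometries $C\to C'$ mapping $A$ onto $A'$. Every isometry maps $A$ onto some child, so line 9 stores $\mathrm{Iso}(C,C')$. □

**Theorem 6.7** (time complexity for all isometries). There is an absolute constant $C$ with the following property. For any $n$-point metric spaces $Q,R$ of dimension at most $\delta$, the set $\mathrm{Iso}(Q,R)$ is computable in time
$$n^{O(\delta^{\,C})}.$$
If points and pairs of points have arbitrary colors, all color-preserving isometries are computable within the same time.

*Proof.* Algorithm 6.4 considers $O(n^2)$ pairs of clusters, at most $n$ children $A'$ for each pair, and at most $n$ layers for each child. Lemma 6.5 gives the bound with $C=6c+1$.

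For colored spaces, first compute $\mathrm{Iso}(Q,R)$, and suppose that it is a non-empty coset $fG$. Then solve string isomorphism for $G$ on $Q\times Q$. The chains required by Lemma 6.2 come from two applications of Theorem 4.4. □

## 7. A continuous metric on isometry classes

Measured distances contain noise, so a yes-or-no answer is not sufficient in practice. For spaces of equal size, relative noise is quantified by the Lipschitz distance
$$L(Q,R)=\min_{f}\ \max_{x\ne y}\left|\ln\frac{d(fx,fy)}{d(x,y)}\right|,$$
where $f$ runs over all bijections $Q\to R$. We combine Theorem 6.7 with the standard device of a randomly shifted grid.

**Definition 7.1** (the metric $\rho$). Set $\ell(a)=i-1+a/2^i$ for $2^i\le a<2^{i+1}$ and $i\in\mathbb Z$. For an integer $j\ge0$ and a shift $s\in[0,2^{-j})$, color every pair of distinct points by
$$\chi_{j,s}(x,y)=\lfloor2^j(\ell(d(x,y))+s)\rfloor.$$
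Let $\rho_j(Q,R)$ be the Lebesgue measure of all shifts $s$ for which no bijection $Q\to R$ preserves these colors. Set $\rho(Q,R)=\sup_{j\ge0}\rho_j(Q,R)$. ■

The piecewise linear logarithm $\ell$ keeps all numbers rational. It satisfies $\ell(2a)=\ell(a)+1$. Its slope at $a$ lies between $1/a$ and $2/a$, so
$$|\ln a-\ln a'|\le|\ell(a)-\ell(a')|\le2|\ln a-\ln a'|.\tag{3}$$

**Theorem 7.2** (a computable continuous metric). The function $\rho$ is a metric on isometry classes of $n$-point spaces, and
$$\tfrac12\min\{L(Q,R),1\}\le\rho(Q,R)\le n(n-1)\,L(Q,R).$$
For spaces of dimension at most $\delta$, the value $\rho(Q,R)$ is computable exactly in time $n^{O(\delta^{\,C})}$.

*Proof.* For fixed $j,s$, the existence of a color-preserving bijection is an equivalence relation. Hence every $\rho_j$ is symmetric and satisfies the triangle inequality, and so does $\rho$.

Take a bijection attaining $L=L(Q,R)$. By (3), any pair and its image get different colors only for a set of shifts of measure at most $2L$. Summing over all $\binom n2$ pairs gives the upper bound.

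If some bijection preserves $\chi_{j,s}$, then (3) gives $L<2^{-j}$. So $\rho_j=2^{-j}$ whenever $2^{-j}\le L$. For $L>0$, the least such $j\ge0$ gives the lower bound. In particular, $\rho=0$ only for isometric spaces.

We now decide whether a color-preserving bijection exists for given $j$ and rational $s$. Give a pair of color $\chi$ the weight $\ell^{-1}((\chi+1)2^{-j}-s)$, which lies between $d(x,y)$ and $2d(x,y)$. The shortest path metric $d'$ for these weights satisfies $d\le d'\le2d$.

A $d'$-ball of radius $r$ is covered by $\lambda^3$ balls of $d$-radius $r/8$, each of $d'$-diameter at most $r/2$. So $d'$ has dimension at most $3\delta$. Any color-preserving bijection is an isometry for $d'$, and the colored version of Theorem 6.7 decides whether one exists.

For fixed $j$, the colors in $Q$ and $R$ change at no more than $n(n-1)$ rational shifts. One test in each resulting interval gives $\rho_j$.

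If $Q,R$ are isometric, return $\rho=0$. Otherwise compute $\rho_0,\rho_1,\dots$ up to the first $j$ with $\rho_j=2^{-j}$, and return the maximum, since all later terms are smaller. The number of terms is polynomial in the bit length, because $L\ge|\ln(a/a')|$ for two distinct input distances $a,a'$. □

## 8. Conclusions, discussion and further applications of the new results

Theorems 5.3, 6.7 and 7.2 solve Problem 1.3 without coordinates, a general position assumption or a bound on the aspect ratio. By Lemma 3.1(d), they apply whenever the minimized expansion constant of [13] is bounded. For a database of such spaces, all exact duplicates can be found by sorting canonical matrices instead of comparing all pairs.

Algorithm 6.4 only compares distances, so it can work with their squares. It therefore decides congruence of Euclidean point sets of doubling dimension $\delta$ in time $n^{\mathrm{poly}(\delta)}$, once the squared distances are computed, whatever the ambient dimension. For subsets of any $D$-dimensional normed space, it decides isometry in time $n^{\mathrm{poly}(D)}$ without knowing the norm.

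The exponents are large, and the results are theoretical. Any graph defines a metric with distances 1 and 2 and dimension at most $\log_2n$. Hence a bound $2^{O(\delta)}n^{O(1)}$, as is usual for neighbor search, would put graph isomorphism in P.

We leave three questions open:

- Is the isometry problem fixed-parameter tractable in $\delta$?
- Can a canonical form be computed in time $n^{\mathrm{poly}(\delta)}$?
- Does Theorem 7.2 have an analog for the Gromov–Hausdorff distance, which measures absolute rather than relative noise?

## References

1. C. Allair, A. Vigneron. Pattern matching in doubling spaces. arXiv:2012.10919.
2. H. Alt, K. Mehlhorn, H. Wagener, E. Welzl. Congruence, similarity, and symmetries of geometric objects. *Discrete Comput. Geom.* 3, 1988.
3. V. Arvind, G. Rattan. The parameterized complexity of geometric graph isomorphism. *Algorithmica* 75, 2016.
4. L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.
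5. L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.
6. L. Babai, P. Cameron, P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79, 1982.
7. L. Babai, D. Grigoryev, D. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. *STOC*, 1982.
8. L. Babai, E. Luks. Canonical labeling of graphs. *STOC*, 1983.
9. L. Babai, Á. Seress. On the diameter of permutation groups. *European J. Combin.* 13, 1992.
10. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
11. I. Benjamini, H. Finucane, R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. *Combinatorica* 37, 2017.
12. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
13. Y. Elkin, V. Kurlin. Paired compressed cover trees guarantee a near linear parametrized complexity for all $k$-nearest neighbors search in an arbitrary metric space. arXiv:2201.06553.
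14. Y. Elkin, V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree. *ICML*, 2023.
15. S. Evdokimov, I. Ponomarenko. On the geometric graph isomorphism problem. *J. Pure Appl. Algebra* 117–118, 1997.
16. M. Grohe, D. Neuen. Isomorphism for tournaments of small twin width. *ICALP*, 2024.
17. M. Grohe, D. Neuen, P. Schweitzer. A faster isomorphism test for graphs of small degree. *SIAM J. Comput.* 52, 2023. arXiv:1802.04659.
18. H. Helfgott, Á. Seress. On the diameter of permutation groups. *Ann. of Math.* 179, 2014.
19. W. Kantor, E. Luks. Computing in quotient groups. *STOC*, 1990.
20. V. Kurlin. Simplexwise distance distributions for finite spaces with metrics and measures. arXiv:2303.14161.
21. J. Lee, Y. Makarychev. Eigenvalue multiplicity and volume growth. arXiv:0806.1745.
22. E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25, 1982.
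23. A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
24. N. Nikolov, L. Pyber. Product decompositions of quasirandom groups and a Jordan type theorem. *J. Eur. Math. Soc.* 13, 2011.
25. Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.
26. A. Turing. Finite approximations to Lie groups. *Ann. of Math.* 39, 1938.
27. D. Widdowson, M. Mosca, A. Pulido, A. Cooper, V. Kurlin. Average minimum distances of periodic point sets. *MATCH Commun. Math. Comput. Chem.* 87, 2022.

## Appendix A. Challenging data for invariants based on nearest neighbors

**Counterexample A.1** (distance distributions are incomplete for a bounded expansion constant). For every $h\ge2$, Cai, Fürer and Immerman [12] built two non-isomorphic vertex-colored graphs with $O(h)$ vertices and at most four vertices of each color. The $h$-dimensional Weisfeiler–Leman algorithm does not distinguish them.

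Number the colors $1,\dots,k$, where $k\ge2$, and add to each graph an isolated vertex of color $-1$. Write $\kappa(u)$ for the color of $u$. For distinct vertices, set
$$d(u,v)=4|\kappa(u)-\kappa(v)|+\begin{cases}1&\text{if }u,v\text{ are adjacent},\\2&\text{otherwise}.\end{cases}$$
This is the sum of a pseudometric and a metric, so we get two metric spaces $Q,R$.

Any ball of radius $2t$ has at most $4\min\{t+1,\,k+1\}$ points. The concentric ball of radius $t$ contains its center and has at least $\min\{\lfloor(t-2)/4\rfloor,\,k+1\}$ points. Hence the expansion constants of $Q,R$ have an upper bound independent of $h$.

The distance $d(u,v)$ determines both $|\kappa(u)-\kappa(v)|$ and the adjacency of $u,v$. The set of colors $\{-1,1,2,\dots,k\}\subset\mathbb R$ has no non-trivial isometry. Any isometry $Q\to R$ would therefore be an isomorphism of the colored graphs, so none exists.

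On the other hand, $d(u,v)$ is a function of colors and adjacency. So the $h$-dimensional Weisfeiler–Leman algorithm does not distinguish the distance matrices either. In particular, $Q,R$ have the same multisets of sorted lists of distances to neighbors, and the same simplexwise distance distributions [20] of every order below $h$. Algorithm 6.4 distinguishes them in polynomial time. ■
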